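\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\B}{{\sf B}}
\renewcommand{\phi}{\varphi}
\renewenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\sc Proof of Claim.}}{\hfill$\Box$\end{trivlist}}

\begin{document}

\title{A Parity Proof of Completeness for the\\ Dynamic Logic of Trust-Based Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Parity Proof of Completeness}
\institute{}
\maketitle

\begin{abstract}
Jiang, Naumov, and Zhang axiomatised trust-based beliefs together with public announcements of data. Their proof of strong completeness uses a canonical model whose worlds are paths in a tree. This note gives a shorter, self-contained proof of the same theorem, for an arbitrary set of data variables and arbitrary datasets. The tree is replaced with a parity condition: the truth value of each belief formula is split among the variables of its dataset, one bit per variable.
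\end{abstract}

\section{Introduction}

\begin{quote}
{\sc Central Bank:} Our decision is stored as two bits on two servers. The interest rate goes up if and only if the bits differ.
\end{quote}

Imagine that a trader reads this message. Call the bits $x$ and $y$, and suppose that $x=1$ and $y=0$. Servers can be tampered with, so let us say that the two bits are {\em trustworthy} in those worlds where they match the real decision. A trader who trusts the bits and sees both of them expects a rise. In the notation of Jiang and Naumov~\cite{jn22,jn24},
$$
\B^{\{x,y\}}_{\{x,y\}}(\mbox{``the rate goes up''}).
$$
The superscript lists the data that are trusted and the subscript lists the data that are seen. A trader who sees only $x$ cannot rule out that $y=1$. Thus,
$$
\neg\B^{\{x,y\}}_{\{x\}}(\mbox{``the rate goes up''}).
$$
This trader acquires the belief as soon as the value of $y$ is made public:
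$$
[\{y\}]\B^{\{x,y\}}_{\{x\}}(\mbox{``the rate goes up''}).
$$
Jiang, Naumov, and Zhang~\cite{jnz25} gave a sound and strongly complete logical system for statements of this kind.

The bank's way of storing its decision has two properties. First, {\em all the bits together determine the answer}. Second, {\em changing any one bit reverses the answer}. These are the properties that a completeness proof needs. In a canonical model, worlds that have the same values of the variables in $X$ must agree on each formula $\B^T_X\phi$. At the same time, if $Y\nsubseteq X$, then it must be possible to change the truth value of a formula $\B^S_Y\psi$ while keeping the values in $X$ fixed. We meet both requirements by storing every belief formula in the variables of its subscript, just as the bank stores its decision in $x$ and $y$.

\section{Related Literature}

The models, the semantics, the axioms, and both theorems below are from~\cite{jnz25}. That work combines the belief modality of~\cite{jn22,jn24} with the announcements of values studied by van Eijck, Gattinger, and Wang~\cite{egw17}. Our proof keeps two of its devices. One is the pairing of a maximal consistent set with a trustworthy dataset in item~1 of Definition~\ref{canonical W}. The other is the prefix $[U]$ in the valuation and in the truth lemma.

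If variables are read as agents, then $\B^\varnothing_X$ is distributed knowledge. The known difficulty with this modality is that the canonical relation of a group need not be the intersection of the relations of its members. The usual remedy, found in Fagin, Halpern, and Vardi~\cite{fhv92}, is to pass to a tree. W\'ang and {\AA}gotnes~\cite{wa20} simplify this method by defining the tree-like model directly, and the model in~\cite{jnz25} is also of this kind. Zolin~\cite{z25} gives another simplified treatment of intersection modalities.

A different remedy is to make many copies of each world, as Gargov and Passy do for Boolean modal logic~\cite{gp90}. The construction closest to ours is of this kind and is due to Balbiani~\cite[Proposition~8]{b25}, who works in an intuitionistic setting; see also Balbiani and van Ditmarsch~\cite{bd24} for classical distributed knowledge. Balbiani starts with a frame that has a separate relation for each group. He indexes the copies by functions that assign a set of worlds to each group and each agent, and adds these sets over a group using symmetric difference. A transition is lifted to the copies by correcting each sum at an agent outside the group of the transition. That proof is written for finitely many agents and nonempty groups.

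Thus, the use of sums modulo two for intersection modalities is not new, and splitting a secret into bits with a prescribed sum is folklore in cryptography. Here the idea is applied to the truth values of individual formulae. As a result, no intermediate frame is needed, and neither is an argument that transfers truth from one model to another.

\section{Contribution and Outline}

We prove the strong completeness theorem of~\cite{jnz25} in full: the set of variables may have any cardinality, and datasets may be empty or infinite. The only results that we assume are propositional facts about maximal consistent sets. The proof is simpler than the original in three ways.

\begin{enumerate}
\item {\em There is no tree.} A world is a triple, and indistinguishability is equality of values. Sequences, labelled edges, unique simple paths, and the transfer of formulae along paths are all replaced by one parity condition.
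\item {\em There are no preparatory derivations.} Positive introspection is never derived or used. The witness for a false belief is obtained as in the minimal modal logic, so the special consistency argument of~\cite{jnz25} is not needed.
\item {\em Beliefs are treated separately from announcements.} The two lemmas about beliefs do not mention announcements. In the truth lemma, all Boolean cases follow from a single observation.
\end{enumerate}

Sections~\ref{model section} and~\ref{syntax section} recall the models and the language. Section~\ref{axioms section} lists the axioms and checks their soundness. Section~\ref{completeness section} contains the new proof, and Section~\ref{conclusion section} concludes.

\section{Trustworthiness Model}\label{model section}

Throughout, $V$ is an arbitrary set of data variables, and a {\em dataset} is any subset of $V$. A set of atomic propositions is also fixed.

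\begin{definition}\label{model}
A trustworthiness model $(W,\{\sim_x\}_{x\in V},\{\mathcal{T}_w\}_{w\in W},\pi)$ consists of
\begin{enumerate}
\item a set $W$ of worlds,
\item an equivalence relation $\sim_x$ on $W$ for every $x\in V$,
\item a dataset $\mathcal{T}_w$ of the variables trustworthy in $w$, for every $w\in W$,
\item a set $\pi(p)\subseteq W\times\mathcal{P}(V)$ for every atomic proposition $p$.
\end{enumerate}
\end{definition}
The notation $w\sim_X u$ means that $w\sim_x u$ for all $x\in X$. In particular, $\sim_\varnothing$ relates any two worlds.

\section{Syntax and Semantics}\label{syntax section}

With $p$ ranging over atomic propositions and $T,X$ over datasets, the set $\Phi$ of formulae is generated by
$$
\phi::=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\B^T_X\phi\;|\;[X]\phi.
$$
Other Boolean connectives are abbreviations. We call $\beta=\B^T_X\phi$ a {\em belief formula} and denote its subscript $X$ by $D(\beta)$.

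A formula is evaluated at a world $w$ and a dataset $U$, which holds the variables announced so far.

\begin{definition}\label{sat}
In a trustworthiness model, the relation $\Vdash$ is given by the clauses
\begin{enumerate}
\item $w,U\Vdash p$ iff $(w,U)\in\pi(p)$,
\item $w,U\Vdash\neg\phi$ iff $w,U\nVdash\phi$,
\item $w,U\Vdash\phi\to\psi$ iff $w,U\nVdash\phi$ or $w,U\Vdash\psi$,
\item $w,U\Vdash\B^T_X\phi$ iff $u,U\Vdash\phi$ for all $u\in W$ with $w\sim_{U\cup X}u$ and $T\subseteq\mathcal{T}_u$,
\item $w,U\Vdash[X]\phi$ iff $w,U\cup X\Vdash\phi$.
\end{enumerate}
\end{definition}

\section{Axioms}\label{axioms section}

The axioms of the system in~\cite{jnz25} are the propositional tautologies over $\Phi$ and all instances of the following schemes.
\begin{enumerate}
\item Truth: $\B^\varnothing_X\phi\to\phi$.
\item Distributivity: $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$, where $\Box$ is $\B^T_X$ or $[X]$.
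\item Negative Introspection: $\neg\B^T_X\phi\to\B^\varnothing_X\neg\B^T_X\phi$.
\item Monotonicity: $\B^T_X\phi\to\B^{T'}_{X'}\phi$, where $T\subseteq T'$ and $X\subseteq X'$.
\item Trust: $\B^T_X(\B^T_Y\phi\to\phi)$.
\item Combination: $[X][Y]\phi\leftrightarrow[X\cup Y]\phi$.
\item Commutativity: $[Y]\B^T_X\phi\leftrightarrow\B^T_{Y\cup X}[Y]\phi$.
\item Duality: $\neg[X]\phi\leftrightarrow[X]\neg\phi$.
\item Empty Announcement: $[\varnothing]\phi\leftrightarrow\phi$.
\end{enumerate}
The {\em theorems} are obtained from the axioms by Modus Ponens and by Necessitation, which infers $\B^T_X\phi$ and $[X]\phi$ from $\phi$. The notation $F\vdash\phi$ means that Modus Ponens alone yields $\phi$ from the theorems and the members of $F$. A set is {\em consistent} if it does not yield both a formula and its negation.

We use the following facts of classical propositional logic. A set $F\subseteq\Phi$ is maximal consistent iff it contains all theorems, is closed under Modus Ponens, and contains exactly one of $\psi$ and $\neg\psi$ for each $\psi\in\Phi$. Such a set contains $\psi\to\chi$ iff $\psi\notin F$ or $\chi\in F$. Finally, {\em Lindenbaum's lemma} states that if $H\nvdash\phi$, then some maximal consistent set includes $H$ and omits $\phi$. We assume the axiom of choice, so this holds for a language of any cardinality.

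\begin{theorem}[strong soundness]
Let $w$ be a world of a trustworthiness model and $U$ be a dataset. If $F\vdash\phi$ and $w,U\Vdash f$ for all $f\in F$, then $w,U\Vdash\phi$.
\end{theorem}
\begin{proof}
Modus Ponens preserves truth at each pair $(w,U)$. Thus, it suffices to show that the theorems are true at all pairs.

By Definition~\ref{sat}, each modality asserts its argument at every member of a certain set of pairs. This justifies Distributivity and Necessitation. For $[X]$ that set is a singleton, which gives Duality. For $\B^T_X$ it can only shrink when $T$ or $X$ grows, which gives Monotonicity. For $\B^T_Y$ it contains the current pair whenever $T$ is trustworthy in the current world, which gives Truth and Trust. Negative Introspection holds because, for a fixed $U$, the truth value of $\B^T_X\phi$ is constant on each class of $\sim_{U\cup X}$. Combination and Empty Announcement hold because $(U\cup X)\cup Y=U\cup(X\cup Y)$ and $U\cup\varnothing=U$. Finally, each side of Commutativity says that $u,U\cup Y\Vdash\phi$ whenever $w\sim_{U\cup Y\cup X}u$ and $T\subseteq\mathcal{T}_u$.
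\end{proof}

\section{Completeness}\label{completeness section}

We define a canonical model, prove three lemmas about it, and then deduce the theorem.

\subsection{Canonical Model}

Fix a maximal consistent set $F_0$. The next two definitions describe a trustworthiness model $M(F_0)$. Two sets of formulae {\em agree on} a formula if it belongs to both of them or to neither.

\begin{definition}\label{canonical W}
The set $W$ consists of all triples $w=(F_w,T_w,h_w)$ such that
\begin{enumerate}
\item $T_w$ is a dataset and $F_w$ is a maximal consistent set that contains $\B^{T_w}_Y\psi\to\psi$ for all $Y\subseteq V$ and all $\psi\in\Phi$,
\item $h_w$ assigns to each belief formula $\beta$ a finite set $h_w(\beta)\subseteq D(\beta)$, and
$$
|h_w(\beta)|\mbox{ is even}\quad\mbox{iff}\quad F_w\mbox{ and }F_0\mbox{ agree on }\beta.
$$
\end{enumerate}
\end{definition}
Informally, each variable in $D(\beta)$ stores one bit for the formula $\beta$, and $h_w(\beta)$ is the set of variables whose bit is~$1$. The sum of these bits modulo two tells whether the truth value of $\beta$ differs from that in $F_0$. Because $h_w(\beta)$ is finite, the sum makes sense even if $D(\beta)$ is infinite. If $D(\beta)$ is empty, then item~2 simply says that $F_w$ and $F_0$ agree on $\beta$.

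\begin{definition}\label{canonical rest}
The {\em value} of a variable $x$ in a world $w$ is the set $\{\beta\;|\;x\in h_w(\beta)\}$. Let
\begin{enumerate}
\item $w\sim_x u$ iff $x$ has the same value in $w$ and $u$,
\item $\mathcal{T}_w=T_w$,
\item $\pi(p)=\{(w,U)\;|\;[U]p\in F_w\}$.
\end{enumerate}
\end{definition}
Having the same value is an equivalence relation, so $M(F_0)$ satisfies Definition~\ref{model}.

\subsection{Properties of the Canonical Model}

The first lemma rests on the fact that all the bits together determine their sum.

\begin{lemma}\label{all}
If $w,u\in W$, $\B^T_X\phi\in F_w$, $w\sim_X u$, and $T\subseteq T_u$, then $\phi\in F_u$.
\end{lemma}
\begin{proof}
Let $\beta=\B^T_X\phi$. Both $h_w(\beta)$ and $h_u(\beta)$ are subsets of $X$, so $w\sim_X u$ implies that they are equal. By item~2 of Definition~\ref{canonical W}, the sets $F_w$ and $F_u$ either both agree or both disagree with $F_0$ on $\beta$. Hence, $\beta\in F_u$. Then, $\B^{T_u}_X\phi\in F_u$ by Monotonicity, and $\phi\in F_u$ by item~1 of Definition~\ref{canonical W}.
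\end{proof}

The second lemma rests on the fact that any one bit can change the sum.

\begin{lemma}\label{exists}
If $w\in W$ and $\B^T_X\phi\notin F_w$, then there is $u\in W$ such that $w\sim_X u$, $T_u=T$, and $\phi\notin F_u$.
\end{lemma}
\begin{proof}
The set $H=\{\psi\;|\;\B^T_X\psi\in F_w\}$ contains all theorems by Necessitation and is closed under Modus Ponens by Distributivity. Since $\phi\notin H$, it follows that $H\nvdash\phi$. By Lindenbaum's lemma, there is a maximal consistent set $G\supseteq H$ with $\phi\notin G$.

\begin{claim}
The sets $F_w$ and $G$ agree on every belief formula $\beta$ with $D(\beta)\subseteq X$.
\end{claim}
\begin{proof-of-claim}
If $\beta\notin F_w$, then $\B^\varnothing_{D(\beta)}\neg\beta\in F_w$ by Negative Introspection, so $\B^T_X\neg\beta\in F_w$ by Monotonicity, and therefore $\neg\beta\in H\subseteq G$. Thus,
\begin{equation}\label{one way}
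\beta\in G\mbox{ implies }\beta\in F_w,\mbox{ for every belief formula $\beta$ with $D(\beta)\subseteq X$.}
\end{equation}
If $\beta\notin G$, then $\B^\varnothing_{D(\beta)}\neg\beta\in G$ by Negative Introspection. This is itself a belief formula whose subscript is included in $X$, so it belongs to $F_w$ by statement~(\ref{one way}). Hence, $\beta\notin F_w$ by Truth.
\end{proof-of-claim}

By the claim, for each belief formula $\beta$ on which $F_w$ and $G$ disagree, we can choose a variable $y_\beta\in D(\beta)\setminus X$. Flip the bit that this variable stores for $\beta$. That is, with $\triangle$ denoting symmetric difference, let
$$
h(\beta)=
\begin{cases}
h_w(\beta), & \mbox{if $F_w$ and $G$ agree on $\beta$},\\
h_w(\beta)\mathbin{\triangle}\{y_\beta\}, & \mbox{otherwise}.
\end{cases}
$$
The triple $u=(G,T,h)$ satisfies item~1 of Definition~\ref{canonical W} because, by Trust, every formula $\B^T_Y\psi\to\psi$ belongs to $H\subseteq G$. It satisfies item~2 because $h(\beta)$ is a finite subset of $D(\beta)$ whose parity differs from that of $h_w(\beta)$ exactly when $G$ and $F_w$ disagree on $\beta$. Thus, $u\in W$. Finally, $w\sim_X u$ because no variable $y_\beta$ belongs to~$X$.
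\end{proof}

The third lemma is the truth lemma.

\begin{lemma}\label{truth}
For all $\phi\in\Phi$, $w\in W$, and $U\subseteq V$, we have $w,U\Vdash\phi$ iff $[U]\phi\in F_w$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all $w$ and $U$ at once. The atomic case is item~3 of Definition~\ref{canonical rest}.

The set $\{\psi\;|\;[U]\psi\in F_w\}$ contains all theorems by Necessitation, is closed under Modus Ponens by Distributivity, and contains exactly one of $\psi$ and $\neg\psi$ for each $\psi$ by Duality. Thus, it is maximal consistent, and membership in it obeys the truth tables of $\neg$ and $\to$. Together with the induction hypothesis, this settles both Boolean cases.

For an announcement, Definition~\ref{sat}, the induction hypothesis, and Combination give, in this order,
$$
w,U\Vdash[X]\psi\iff w,U\cup X\Vdash\psi\iff[U\cup X]\psi\in F_w\iff[U][X]\psi\in F_w.
$$

For a belief, let $u$ range over the worlds such that $w\sim_{U\cup X}u$ and $T\subseteq T_u$. Then,
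\begin{align*}
w,U\Vdash\B^T_X\psi
&\iff u,U\Vdash\psi\mbox{ for all such $u$} &&\mbox{(Definition~\ref{sat})}\\
&\iff [U]\psi\in F_u\mbox{ for all such $u$} &&\mbox{(induction hypothesis)}\\
&\iff \B^T_{U\cup X}[U]\psi\in F_w &&\mbox{(Lemmas~\ref{all} and~\ref{exists})}\\
&\iff [U]\B^T_X\psi\in F_w &&\mbox{(Commutativity).}
\end{align*}
This completes the induction.
\end{proof}

\subsection{Completeness: Final Step}

\begin{theorem}[strong completeness]
Let $F\subseteq\Phi$ and $\phi\in\Phi$. If $F\nvdash\phi$, then there are a trustworthiness model, a world $w$ of this model, and a dataset $U$ such that $w,U\Vdash f$ for all $f\in F$ and $w,U\nVdash\phi$.
\end{theorem}
\begin{proof}
By Lindenbaum's lemma, there is a maximal consistent set $F_0\supseteq F$ with $\phi\notin F_0$. Let $w=(F_0,\varnothing,h)$, where $h(\beta)=\varnothing$ for every belief formula $\beta$. This triple is a world of $M(F_0)$: item~1 of Definition~\ref{canonical W} holds by Truth, and item~2 holds because $F_0$ agrees with itself. By Lemma~\ref{truth} and Empty Announcement, for every formula $\psi$,
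$$
w,\varnothing\Vdash\psi\iff[\varnothing]\psi\in F_0\iff\psi\in F_0.
$$
Therefore, the world $w$ and the dataset $U=\varnothing$ are as required.
\end{proof}

\section{Conclusion}\label{conclusion section}

A world in the canonical model of Jiang, Naumov, and Zhang records the whole path by which it is reached from the root. We have shown that it is enough to record one bit for each belief formula and each variable in its subscript. With this change, a belief is carried to an indistinguishable world by comparing two finite sets, and a witness for a false belief is made indistinguishable by flipping at most one bit per formula. Strong completeness then follows from three short lemmas, with no restriction on the variables or the datasets.

\end{document}
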